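# Forced False Positives in Penalized Empirical Likelihood: Gaussian Models Just Beyond Dimension $n/2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized empirical likelihood is meant to give estimates that are sparse and also respect the range of the data. We ask how many false positives the second property forces. Let the covariance matrix be well conditioned and let $n^{1/2}\ll t\ll n$. For a mean vector with $n/2+t$ zero components, on which the data are normal or a normal scale mixture, the fewest false positives compatible with a positive empirical likelihood is $\{1+o_p(1)\}t/\{2\log(n/t)\}$. Linear models behave differently. Suppose that there are $n/2+t$ normal covariates and independent errors with a regular density, and put $m=t^{3/2}n^{-1/2}$. The minimum has exact order $m/\log(n/t)$ if the number $d$ of nonzero coefficients is below a small multiple of $m$, and it is zero if $d$ exceeds a large multiple. When $d$ has order $m$, every point of the true model with positive empirical likelihood has error of order $(d/n)^{1/3}$. The lower bounds hold for every penalty and tuning rule.

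*Some key words:* Convex hull; Cube root asymptotics; Empirical likelihood; Gaussian width; Variable selection.

## 1 Introduction

Empirical likelihood (EL) evaluates a parameter by reweighting the observations (Owen, 2001). It vanishes at any value that no reweighting can produce, which is why it respects the range of the data. Tang and Leng (2010) added a sparsity penalty and proved the oracle property of the resulting penalized empirical likelihood (PEL), for means and linear models of dimension $o(n^{1/2})$. They pointed out that their sparse estimator of a mean stays in the convex hull of the sample.

The theory has since been extended to general estimating equations (Leng and Tang, 2012; Chang, Chen and Chen, 2015), and Shen and Xu (2026) calibrated the EL ratio in dimension nearly $n^{2/3}$. There is a barrier at $n/2$. By the formula of Wendel (1962), the hull of a continuous symmetric sample stops covering its centre there; see Tsao (2004) for the consequences for coverage. Methods for larger dimensions relax the constraints (Lahiri and Mukhopadhyay, 2012; Chang, Tang and Wu, 2018).

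This barrier concerns one parameter value, or one model fixed in advance. A selection procedure can search exponentially many models, and one of them may have positive EL when the truth does not. We therefore ask how sparse a parameter with positive EL can be. The answer limits every PEL estimator at once.

The closest results that we know are geometric. The kinematic formula of Amelunxen et al. (2014) decides when a random cone meets a *convex* cone. For nonconvex sets, such as the sparse vectors, the method of Gordon (1988) gives a bound in one direction only. Cover (1965) and Candès and Sur (2020) located the threshold for linear separability of one labelling of a sample, whereas our regression problem involves a family of labellings generated by the design itself. Xu, Ohzeki and Kabashima (2025) used the nonrigorous replica method for the opposite problem of selecting variables to create separability.

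We give matching upper and lower bounds in Gaussian models whose dimension exceeds $n/2$ by $t$, where $n^{1/2}\ll t\ll n$. For the mean we obtain the exact constant, by extending Wendel's formula asymptotically to nonconvex structures. For linear models we obtain the exact order, which has a different exponent: $d$ free coefficients accommodate an excess of order $n^{1/3}d^{2/3}$, far more than the $d$ suggested by counting parameters.

Sections 2 and 3 treat mean vectors and linear models. Section 4 concerns computation, and Section 5 states the limits of the results. The proofs are in the Appendix.

## 2 Forced False Positives for the Mean

For observations $X_1,\ldots,X_n\in\mathcal R^p$, the EL is
$$
L(\mu)=\sup\Big\{\prod_{i=1}^n w_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_iX_i=\mu\Big\},\tag{2.1}
$$
with $\sup\emptyset=0$. We call $\mu$ *feasible* if $L(\mu)>0$. The PEL criterion $\log L(\mu)-n\sum_jp_\tau(|\mu_j|)$ equals $-\infty$ at all other points.

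Write $\mu=(\mu_1^T,\mu_2^T)^T$, where $\mu_2\in\mathcal R^r$ collects the components whose true value is zero. Let $X_{i2}$ be the corresponding part of $X_i$, and let $t=r-n/2$. With $\|\cdot\|_0$ counting nonzero entries, define
$$
F=\min\{\|\mu_2\|_0:\ L(\mu)>0\}.\tag{2.2}
$$
Any estimator with a finite PEL criterion has at least $F$ false positives, whatever the penalty, tuning rule or algorithm. We use the following conditions.

**A.1** $X_{i2}=V_i\Sigma^{1/2}Z_i$, where the $Z_i$ are iid $N(0,I_r)$, $\Sigma$ is positive definite, and the $V_i$ are positive random variables.

**A.2** The eigenvalues of $\Sigma$ are bounded away from zero and infinity.

**B.1** As $n\to\infty$, $t/n^{1/2}\to\infty$ and $t/n\to0$.

Condition A.1 covers the normal and multivariate Student distributions. It does not restrict the other components of $X_i$.

**Theorem 1.** *Assume A.1 and A.2.*

1. *(Beyond the barrier) Under B.1, $\ 2F\log(n/t)/t\xrightarrow{p}1$.*
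2. *(Critical window) If $t/n^{1/2}\to x\in\mathcal R$, then $n^{-1/2}F\log n\xrightarrow{d}\max(x+\zeta/2,\,0)$, where $\zeta\sim N(0,1)$.*

Theorem 1 follows from a result on general structures. Let $\mathcal M\subset\mathcal R^r$ be a closed cone, not necessarily convex, and let $\mathcal F(\mathcal M)$ be the event that some feasible $\mu$ has $\mu_2\in\mathcal M$. Let $B$ be binomial with parameters $n-1$ and $1/2$. If $\mathcal M$ is a subspace of dimension $k<r$, Wendel's formula applied to the projections of the $X_{i2}$ on $\mathcal M^\perp$ gives
$$
P\{\mathcal F(\mathcal M)\}=P(B\ge r-k).\tag{2.3}
$$
In general, let $T$ be the set of unit vectors in $\Sigma^{-1/2}\mathcal M$. Its Gaussian width is $\omega=E\max_{y\in T}g^Ty$, where $g\sim N(0,I_r)$.

**Theorem 2.** *Assume A.1, $r/n\to1/2$, $\omega\to\infty$ and $\omega^2/n\to0$. For every $\eta\in(0,1)$,*
$$
P\{B\ge r-(1-\eta)\omega^2\}-o(1)\le P\{\mathcal F(\mathcal M)\}\le P\{B\ge r-(1+\eta)\omega^2\}+o(1).
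$$

We make three remarks.

1. Near the barrier, a structure acts like a subspace of dimension $\omega^2$. This applies equally to group sparse vectors and low rank matrices.

2. By (2.3), about $t$ components must be released under B.1 if they are chosen in advance. Choosing them from the data saves the factor $2\log(n/t)$ and no more, for all correlations allowed by A.2.

3. Sparse feasible points do not survive beyond the range $t=o(n)$. If $\liminf r/n>1/2$, discarding components and applying Theorem 1 gives $P(F\le s)\to0$ for every sequence $s=o(n)$.

## 3 Forced False Positives for Linear Models

Let $Y_i=X_i^T\beta_0+\epsilon_i$, where $\beta_0=(\beta_{10}^T,0)^T\in\mathcal R^p$ and $\beta_{10}\in\mathcal R^d$. The EL used by Tang and Leng (2010) is
$$
L(\beta)=\sup\Big\{\prod_{i=1}^n w_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_iX_i(Y_i-X_i^T\beta)=0\Big\}.\tag{3.1}
$$
Partition $\beta$ like $\beta_0$, and now put
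$$
t=p-n/2,\qquad m=t^{3/2}n^{-1/2},\qquad F=\min\{\|\beta_2\|_0:\ L(\beta)>0\}.
$$
Condition A.1 is replaced by the following.

**A.3** The $X_i$ are iid $N(0,\Sigma)$. The $\epsilon_i$ are iid and independent of the design. Their distribution is fixed, with mean zero, finite variance, and a bounded density $f$ that is continuous and positive at zero.

**Theorem 3.** *Assume A.2, A.3 and B.1. There are constants $0<c<C$, depending only on $f$ and the bounds in A.2, such that the following hold with probability tending to one.*

1. *(Forced false positives) If $d\le cm$, then*
$$
\frac{cm}{\log(n/t)}\le F\le\frac{Cm}{\log(n/t)}.
$$
2. *(Feasibility of the true model) If $d\ge Cm$, then $F=0$.*

Thus, for $n^{1/4}\ll d\ll n$, the true model remains feasible until $p-n/2$ reaches the order $n^{1/3}d^{2/3}$. For comparison with Section 2, take $t=n^{2/3}$ and $d$ fixed. A mean vector then needs about $1.5\,n^{2/3}/\log n$ false positives, while a linear model needs only the order $n^{1/2}/\log n$.

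The next theorem locates the feasible points.

**Theorem 4.** *Assume A.2, A.3 and B.1, and let $d+s\log(n/t)\le Km$ for a constant $K$. There is a constant $C_K$ such that, with probability tending to one, every $\beta$ with $L(\beta)>0$ and $\|\beta_2\|_0\le s$ satisfies*
$$
C_K^{-1}(t/n)^{1/2}\le\|\beta-\beta_0\|\le C_K(t/n)^{1/2}.
$$

Take $s=0$ and $Cm\le d\le Km$. The true model then contains feasible points, and all of them have error of exact order $(d/n)^{1/3}$. This includes any oracle EL estimator. Least squares on the true model has error of order $(d/n)^{1/2}$.

The exponent has a simple heuristic explanation. Feasibility in (3.1) depends on the residuals only through their signs, as does the regression depth of Rousseeuw and Hubert (1999). Moving $\beta$ a distance $b$ changes about $nb$ signs, and the best of $e^H$ such moves gains about $(nbH)^{1/2}$ dimensions. The move also correlates the signs with the design, which loses about $nb^2$ dimensions. The balance gives $b=(H/n)^{1/3}$ and a gain of $n^{1/3}H^{2/3}$, as in the cube root asymptotics of Kim and Pollard (1990).

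## 4 Computation

Although (2.2) is a combinatorial problem, it can be solved to first order by convex programming when $\Sigma=I_r$ and the zero components have been identified, for example by thresholding the sample mean.

Let $\mathcal C=\{u:X_{i2}^Tu\ge0\text{ for all }i\}$. If $\mathcal C=\{0\}$, then $\mu_2=0$ is attainable and we set $\hat F=0$. Otherwise, project $\sum_iX_{i2}/\|X_{i2}\|$ on $\mathcal C$, and rank the coordinates of the projection by absolute value. For $s=1,2,\ldots$, check by linear programming whether a feasible $\mu$ has $\mu_2$ supported on the $s$ largest. Let $\hat F$ be the first $s$ that succeeds. The Appendix shows that both limits in Theorem 1 hold for $\hat F$.

## 5 Discussion

The false positives counted here come from exact balancing with positive weights. They occur even when the signals are strong enough for simple thresholding to select perfectly. The lower bounds do not apply to methods that relax the balance, such as that of Chang et al. (2018).

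The upper bounds concern the sparsest feasible point, and we do not claim that a particular penalty attains them. We have not determined the constants in Theorem 3, nor the size of $F/n$ when $t$ is proportional to $n$. The proofs use rotational invariance and do not cover the general factor model of Tang and Leng (2010).

## Appendix

We write wpa1 for "with probability tending to one". The constants $c,C>0$ may change from line to line. A bar denotes the average of the entries of a vector, and $\mathbf 1$ is the vector of ones. We freely use standard concentration, covering and comparison inequalities; see Vershynin (2018).

**Lemma 1** (Gordon, 1985). *Let the matrix $G$ and the vectors $g_1,g_2$ have independent standard normal entries. For $a$ in a countable set, let $x_a$ be a unit vector, $U_a$ a nonempty compact set of unit vectors, and $\psi_a$ a continuous function. For all real $y$,*
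$$
P\Big[\inf_a\max_{u\in U_a}\{x_a^TGu+\psi_a(u)\}<y\Big]\le2P\Big[\inf_a\max_{u\in U_a}\{g_1^Tx_a+g_2^Tu+\psi_a(u)\}<y\Big].
$$

Indeed, add an independent standard normal variable to the first process. Its covariance then exceeds that of the second by $(1-x_a^Tx_{a'})(1-u^Tu')$, which is nonnegative and vanishes for $a=a'$. These are the hypotheses of Gordon's comparison theorem, and the added variable is negative with probability $1/2$.

We call the infimum on the right the *auxiliary value*. All infima to which the lemma is applied can be restricted to countable dense sets.

We first treat the mean. Let $Z$ have rows $Z_i^T$, and let $\mathcal C=\{u:Zu\ge0\}$. The calculation of Gardner (1988) predicts that typical directions in this cone merge at the barrier. We need a uniform statement.

**Lemma 2.** *If $r/n\to1/2$, the set of unit vectors in $\mathcal C$ has diameter $o_p(1)$.*

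*Proof.* Fix $\eta>0$ and let $\mathcal Z=\{z\in\mathcal R^n:z\ge0,\ |\bar z-(2\pi)^{-1/2}|\ge2\eta\}$. Consider the infimum of $\|Zu-z\|$ over unit $u$ and $z\in\mathcal Z$. Its auxiliary value is $\inf_{\mathcal Z}\|h-z\|-\|g\|$, with standard normal $h\in\mathcal R^n$ and $g\in\mathcal R^r$. Wpa1, for all $z\in\mathcal Z$,
$$
\|h-z\|^2\ge\|h_-\|^2+\|h_+-z\|^2\ge\|h_-\|^2+n\eta^2 .
$$
Both $\|h_-\|^2$ and $\|g\|^2$ equal $n/2+o_p(n)$, so the auxiliary value diverges.

By Lemma 1, the linear function $(2\pi)^{1/2}n^{-1}\mathbf 1^TZu$ therefore equals $\{1+o_p(1)\}\|u\|$ uniformly on $\mathcal C$. Apply this to unit vectors $u,u'\in\mathcal C$ and to their sum. It gives $\|u+u'\|=2+o_p(1)$, and hence $\|u-u'\|=o_p(1)$, uniformly. ∎

### Proof of Theorem 2

Since $\mathcal M$ is a cone, $\mathcal F(\mathcal M)$ is the event that $\{Z^Tv:v>0\}$ meets $\Sigma^{-1/2}\mathcal M$. Almost surely $Z$ has rank $r$. The first set is then the interior of the dual cone of $\mathcal C$, namely $\{y:y^Tu>0\text{ for all }u\in\mathcal C\setminus\{0\}\}$. If $\mathcal C=\{0\}$, the event occurs and we put $N=0$.

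Otherwise let $u_0$ be the normalized projection of $\sum_iZ_i/\|Z_i\|$ on $\mathcal C$. The projection is nonzero, because this sum has positive inner product with every nonzero element of $\mathcal C$. Define
$$
D=\{x\perp u_0:\ u_0+x\in\mathcal C,\ \|x\|\le1\},\qquad \rho=\max_{x\in D}\|x\|,\qquad \phi(y)=\max_{x\in D}(-y^Tx).
$$
By Lemma 2, $\rho=o_p(1)$ and, outside an event of probability $o(1)$, the set $u_0+D$ generates $\mathcal C$. Then $\mathcal F(\mathcal M)$ occurs exactly when $y^Tu_0>\phi(y)$ for some $y\in T$. Let $M\ge0$ be the mean of $\phi$ over the unit sphere of $u_0^\perp$, and put $N=rM^2$. The variable $N$ does not depend on $\mathcal M$.

Rotating all $Z_i$ by a common independent Haar matrix preserves their law and the values of $\rho$ and $N$. We condition on the unrotated sample. Then $u_0$ is uniform on the sphere and, given $u_0$, the set $D$ is uniformly rotated about it. Writing $u_0=g/\|g\|$, Gaussian concentration gives, for either sign,
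$$
r^{1/2}\max_{y\in T}(\pm y^Tu_0)=\{1+o_p(1)\}\omega=o_p(r^{1/2}).\tag{A.1}
$$
Let $\tilde y$ be the normalized projection of $y$ on $u_0^\perp$. By (A.1), $\phi(y)=\{1+o_p(1)\}\phi(\tilde y)$ uniformly on $T$, and wpa1 $\|\tilde y-\tilde y'\|\le4\|y-y'\|$ on $T$.

Given $u_0$, the process $\phi(\tilde y)$ has the form $\phi_0(O\tilde y)$, where $\phi_0$ is $\rho$-Lipschitz and $O$ is a Haar matrix on $u_0^\perp$. We bound its increments by the argument of Schechtman (2006). Given $O(\tilde y+\tilde y')$, the vector $O(\tilde y-\tilde y')$ is uniform on a sphere in a subspace of dimension at least $r-2$. The difference $\phi_0(O\tilde y)-\phi_0(O\tilde y')$ is an odd $\rho$-Lipschitz function of this vector. It is therefore centred, with sub-Gaussian norm at most $C\rho r^{-1/2}\|y-y'\|$.

Talagrand's comparison inequality states that a centred process on $T$ whose increments have sub-Gaussian norm at most $\|y-y'\|$ has expected supremum at most $C\omega$ (Vershynin, 2018, Section 8.6). Together with concentration at one point of $T$, it gives the conditional bound
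$$
E\sup_{y\in T}|\phi(\tilde y)-M|\le C\rho(\omega+1)r^{-1/2}.
$$
Hence $r^{1/2}\phi(y)=\{1+o_p(1)\}N^{1/2}+o_p(\omega)$ uniformly on $T$. Comparing this with (A.1), we have for every $\eta'>0$
$$
P\{N\le(1-\eta')\omega^2\}-o(1)\le P\{\mathcal F(\mathcal M)\}\le P\{N\le(1+\eta')\omega^2\}+o(1).\tag{A.2}
$$

These inequalities also hold for subspaces $\mathcal M_\pm$ of dimensions $\lfloor(1\pm\eta)\omega^2\rfloor$, whose squared widths are asymptotic to their dimensions. Taking $\eta'$ small gives
$$
P\{\mathcal F(\mathcal M_-)\}-o(1)\le P\{\mathcal F(\mathcal M)\}\le P\{\mathcal F(\mathcal M_+)\}+o(1),
$$
and (2.3) completes the proof. ∎

### Proof of Theorem 1

Let $\omega_s$ be the width for $\mathcal M=\{y:\|y\|_0\le s\}$. We claim that
$$
\omega_s^2\sim2s\log(r/s)\qquad\text{for }1\le s=o(r).\tag{A.3}
$$
This cone is a union of $\binom rs$ subspaces of dimension $s$, so $\omega_s\le s^{1/2}+\{2s\log(er/s)\}^{1/2}$.

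For the lower bound, let $A$ be $\Sigma^{-1/2}$ with its columns scaled to unit length. Bourgain and Tzafriri (1987) proved that, for fixed $\eta>0$, an $r\times r$ matrix with zero diagonal and bounded norm has a principal submatrix of order at least $c_\eta r$ and norm at most $\eta$. Apply this to $A^TA-I_r$, and let $y$ range over the $s$-sparse unit vectors on the selected coordinates. The Sudakov–Fernique inequality gives
$$
\omega_s\ge(1+\eta)^{-1/2}E\max_yg^TAy\ge\Big(\frac{1-\eta}{1+\eta}\Big)^{1/2}E\max_yg^Ty .
$$
The number of selected coordinates with $g_j^2\ge2(1-\eta)\log(r/s)$ is binomial, with mean of larger order than $s$. Wpa1 it is at least $s$. Letting $\eta\to0$ proves (A.3).

Now $P(F\le s)=P\{\mathcal F(\mathcal M)\}$ and $n^{-1/2}(B-n/2)\xrightarrow{d}N(0,1/4)$. Under B.1, the choice $s=\lfloor at/\{2\log(n/t)\}\rfloor$ gives $\omega_s^2\sim at$. By Theorem 2, $P(F\le s)$ tends to zero for $0<a<1$ and to one for $a>1$. In the critical window, $s=\lfloor an^{1/2}/\log n\rfloor$ gives $\omega_s^2\sim an^{1/2}$. Hence $P(F\le s)\to P(x+\zeta/2\le a)$ for every $a>0$. This proves both parts.

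Finally, the lower bound in (A.2) needs only the maximizer of $y^Tu_0$ over $T$. When $\Sigma=I_r$, this maximizer is supported on the $s$ coordinates of $u_0$ that are largest in absolute value. The lower bounds for $P(F\le s)$ thus hold for $P(\hat F\le s)$. Since $\hat F\ge F$, the claim in Section 4 follows. ∎

We turn to linear models. Put $b=(t/n)^{1/2}$, so that $b\to0$, $t=nb^2$, and $m=nb^3\ge n^{1/4}$ for large $n$. Let $G$ have rows $G_i^T=X_i^T\Sigma^{-1/2}$, and let $\delta=\Sigma^{1/2}(\beta-\beta_0)$. We call $\delta$ feasible if $\sum_iw_iG_i(\epsilon_i-G_i^T\delta)=0$ for some positive weights.

The matrix $G$ determines both the residuals and the constraints, so Lemma 1 does not apply directly. The next lemma separates the two roles. Its proof uses a smoothed minimum, as in Chatterjee (2005).

**Lemma 3.** *Let $e_1,\ldots,e_N\in\mathcal R^p$ be unit vectors, and let $\Psi_a(G,G')$, $a\le N$, be bounded Lipschitz functions of two $n\times p$ matrices. Suppose that $\Psi_a$ depends on $G$ only through $Ge_a$ and is $\Lambda$-Lipschitz in this vector. Suppose also that, for all $a,a'$ and $y\in\mathcal R^n$,*
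$$
|\Psi_a(G,G'+ye_{a'}^T)-\Psi_a(G,G')|\le\kappa\|y\|\,I(a\ne a').
$$
*Then, for independent standard Gaussian matrices $G$ and $G'$,*
$$
|E\min_a\Psi_a(G,G)-E\min_a\Psi_a(G,G')|\le2(\Lambda\kappa\log N)^{1/2}.
$$

*Proof.* Convolution with a smooth kernel preserves the hypotheses, so we may assume smoothness. For $\theta>0$ let $\Phi=-\theta^{-1}\log\sum_ae^{-\theta\Psi_a}$, and let $\alpha_a\propto e^{-\theta\Psi_a}$ sum to one. Primes on derivatives refer to the second matrix. Computing in an orthonormal basis that contains $e_a$ gives
$$
\sum_{i,j}\partial_{ij}\partial'_{ij}\Psi_a=0,\qquad|\langle\nabla\Psi_a,\nabla'\Psi_{a'}\rangle|\le\Lambda\kappa\,I(a\ne a').
$$
Gaussian integration by parts then yields, for $0<q<1$,
$$
\frac{d}{dq}E\Phi\{G,\,qG+(1-q^2)^{1/2}G'\}=E\sum_{i,j}\partial_{ij}\partial'_{ij}\Phi=\theta E\sum_{a\ne a'}\alpha_a\alpha_{a'}\langle\nabla\Psi_a,\nabla'\Psi_{a'}\rangle .
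$$
This has absolute value at most $\theta\Lambda\kappa$. Since $0\le\min_a\Psi_a-\Phi\le\theta^{-1}\log N$, optimizing over $\theta$ proves the lemma. ∎

**Lemma 4.** *Assume A.3 and B.1. Let $H=Km$ for fixed $K>0$, and let $\mathcal E$ be a union of at most $e^H$ subspaces of dimension at most $H$. Wpa1, every feasible $\delta\in\mathcal E$ satisfies*
$$
t+n\|x\|^2\le C_0(nH\|x\|)^{1/2},\qquad x=\delta/(1+\|\delta\|),
$$
*where $C_0$ depends only on $f$.*

*Proof.* We may assume that $\mathcal E\ne\{0\}$. The residual vector is a positive multiple of
$$
R(x)=(1-\|x\|)\epsilon-Gx,
$$
whose entries have densities bounded uniformly in $x$. Let $\sigma_i(x)$ be the sign of $R_i(x)$. Put $\rho_x=\max(\|x\|,b)$ and $\nu=m\log^2(1/b)$.

Let $\mathcal N$ be a maximal $b^4$-separated subset of $\{x\in\mathcal E:b^4\le\|x\|<1\}$. Every $x\in\mathcal E$ with $\|x\|<1$ is within $2b^4$ of $\mathcal N$, and $\log|\mathcal N|\le CH\log(1/b)=o(\nu)$.

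*Step 1: the auxiliary problem.* Let $h\sim N(0,I_n)$ be independent of the data. We show that there are positive constants $c_0<1$, $c_1$ and $C_1$, depending only on $f$, such that wpa1
$$
\{v^T(h+c_0Gx)\}_+^2\le n/2+t/4-c_1n\|x\|^2+C_1(nH\|x\|)^{1/2}\tag{A.4}
$$
for all $x\in\mathcal N$, all $z$ with $\|z-R(x)\|\le\rho_xb^{17/8}n^{1/2}$, and all unit $v$ with $v_iz_i\ge0$ for every $i$. Each bound in this step holds wpa1 simultaneously over $\mathcal N$.

Put $\xi=h+c_0Gx$, $\sigma_i=\sigma_i(x)$ and $S=\{i:z_iR_i(x)\le0\}$. Outside $S$ we have $\sigma_iv_i\ge0$, so
$$
(v^T\xi)_+^2\le\sum_i(\sigma_i\xi_i)_+^2+\sum_{i\in S}\xi_i^2 .
$$
Let $\eta_x=\rho_x^2b^{1/12}$, and note that $\nu=o(n\eta_x)$. Each $i\in S$ has $|R_i(x)|\le\eta_x$ or $|z_i-R_i(x)|>\eta_x$. By Chernoff's bound, at most $Cn\eta_x$ indices are of the first kind. At most $n\rho_x^2b^{17/4}/\eta_x^2\le n\eta_x$ are of the second. A chi-squared tail bound, summed over all sets of size at most $Cn\eta_x$, gives
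$$
\sum_{i\in S}\xi_i^2\le Cn\eta_x\log(1/\eta_x)=o(n\rho_x^2).
$$

Next, the inequality $(a+y)_+^2\le(a_++y)^2$ gives
$$
\sum_i(\sigma_i\xi_i)_+^2\le\sum_i\{\sigma_i(0)h_i\}_+^2+Q(x)+W(x),
$$
where
$$
Q(x)=\sum_i\{2c_0(\sigma_ih_i)_+\sigma_iG_i^Tx+c_0^2(G_i^Tx)^2\},\qquad W(x)=\tfrac12\sum_i\{\sigma_i(x)-\sigma_i(0)\}h_i|h_i| .
$$
The first sum on the right is $n/2+O_p(n^{1/2})$.

For an independent standard normal $\zeta$, symmetry of $\zeta$ and $\|\delta\|\ge\|x\|$ imply
$$
E(\sigma_iG_i^Tx)=-\|x\|\,E\{|\zeta|I(|\epsilon_1|\le\|\delta\||\zeta|)\}\le-c\|x\|^2 .
$$
For small $c_0$ we therefore have $EQ(x)\le-2c_1n\|x\|^2$. The summands of $Q(x)$ have subexponential norm $O(\|x\|)$. Bernstein's inequality gives $Q(x)-EQ(x)\le C\|x\|(n\nu)^{1/2}=o(n\rho_x^2)$.

It remains to bound $W$. If $\|x\|>1/2$, Bernstein's inequality gives $W(x)\le C(n\nu)^{1/2}=o(n\rho_x^2)$. If $\|x\|,\|x'\|\le1/2$, boundedness of $f$ gives $P\{\sigma_i(x)\ne\sigma_i(x')\}\le C\|x-x'\|$. The moment form of Bernstein's inequality then shows that, with probability at least $1-2e^{-y}$,
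$$
|W(x)-W(x')|\le C\{(n\|x-x'\|y)^{1/2}+y\}.
$$
Fix a dyadic radius $\varrho\in[b^4,1/2]$, and let $j_*=\lceil\log_2(1/b)\rceil$. Take $\mathcal N_0=\{0\}$, take $\mathcal N_j$ to be a minimal $2^{-j}\varrho$-net of $\{x\in\mathcal E:\|x\|\le\varrho\}$ for $0<j<j_*$, and take $\mathcal N_{j_*}=\{x\in\mathcal N:\|x\|\le\varrho\}$. Then $\log|\mathcal N_j|\le CHj$.

Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$, and apply the increment bound with $y$ a large multiple of $Hj$. Summing over $j$ gives $W(x)\le C\{(nH\varrho)^{1/2}+Hj_*^2\}$ on $\mathcal N_{j_*}$, except with probability $Ce^{-H}$. There are $O(\log n)$ radii, and $Hj_*^2=o(t)$. Hence
$$
W(x)\le C_1(nH\|x\|)^{1/2}+o(n\rho_x^2)
$$
on $\mathcal N$. Since $n\rho_x^2\le t+n\|x\|^2$ and $n^{1/2}=o(t)$, these bounds prove (A.4).

*Step 2: an independent constraint matrix.* Let
$$
\mathcal N'=\{x\in\mathcal N:\ C_1(nH\|x\|)^{1/2}\le t/4+c_1n\|x\|^2\},
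$$
and put $\Delta=t/(4n^{1/2})$, $\Lambda=b^{-1/8}$, $\kappa=b^{5/4}$ and $e_x=x/\|x\|$. Let $U_x$ consist of the unit vectors $u\perp x$ such that $|u^Te_{x'}|\le\kappa$ for all $x'\in\mathcal N$.

For $g\sim N(0,I_p)$, wpa1 $(g^Te_x)^2\le\nu$ throughout $\mathcal N$. Since $(\nu/n)^{1/2}=o(\kappa)$, the normalized projection of $g$ on $x^\perp$ then belongs to $U_x$. Thus $U_x$ is nonempty for large $n$, and uniformly in $x$,
$$
\max_{u\in U_x}g^Tu\ge(\|g\|^2-\nu)^{1/2}=\{n/2+t+o_p(t)\}^{1/2}.\tag{A.5}
$$

For $x\in\mathcal N'$ define
$$
\Psi_x(G,G')=\min\Big[\Delta,\ \inf_{z,v}\Big\{\frac{\Lambda}{\rho_x}\|z-R(x)\|+|v^TGx|+\max_{u\in U_x}v^TG'u\Big\}\Big],
$$
where the infimum is over $z\in\mathcal R^n$ and unit $v$ with $v_iz_i\ge0$ for all $i$. The three terms are nonnegative, because $U_x$ is symmetric. We may therefore restrict the infimum to $\|z-R(x)\|\le\rho_x\Delta/\Lambda$, a range covered by (A.4).

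Let $G'$ be an independent copy of $G$. Apply Lemma 1 to $G'$ and the restricted infimum over $(x,z,v)$, conditionally on $(\epsilon,G)$ and with $g_1=-h$. By (A.4) and (A.5), the auxiliary value is wpa1 at least
$$
\{n/2+t+o_p(t)\}^{1/2}-(n/2+t/2)^{1/2}=\{2^{1/2}+o_p(1)\}\Delta .
$$
Hence $E\min_x\Psi_x(G,G')=\{1-o(1)\}\Delta$.

*Step 3: the original matrix.* Given $\epsilon$, the functions $\Psi_x$ satisfy Lemma 3 with constants $\Lambda+1$ and $\kappa$. Moreover,
$$
\Lambda\kappa\nu=nb^{33/8}\log^2(1/b)=o(\Delta^2).
$$
So $E\min_x\Psi_x(G,G)=\{1-o(1)\}\Delta$. This minimum never exceeds $\Delta$, and Markov's inequality shows that wpa1 it is at least $\Delta/2$.

Suppose that $x'$ corresponds to a feasible point, with weights $w_i$, and lies within $2b^4$ of some $x\in\mathcal N'$. Take $z=R(x')$. It is nonzero, because $\epsilon$ is almost surely outside the column space of $G$. Take $v_i\propto w_iz_i$. Then $G^Tv=0$, so
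$$
\Psi_x(G,G)\le2\Lambda b^3(\|\epsilon\|+\|G\|)=o_p(\Delta).
$$
Wpa1 there is thus no such $x'$, and every feasible point of $\mathcal E$ corresponds to an $x'$ within $2b^4$ of $\mathcal N\setminus\mathcal N'$. Moving $x$ by $2b^4$ changes each side of the inequality defining $\mathcal N'$ by $o(t)$. The lemma follows. ∎

**Lemma 5.** *Assume A.3 and B.1, and fix $a>0$. There is a constant $K$, depending only on $a$ and $f$, with the following property. Let $\mathcal D$ be a nonrandom set of $\lceil e^{Km}\rceil$ vectors in a subspace of dimension $k=o(t)$, with norms at most $b$ and mutual distances at least $ab$. Then wpa1 some $\delta\in\mathcal D$ is feasible.*

*Proof.* We reveal one data-dependent direction of the design and use it to choose $\delta$. This is one step of the conditioning technique of Bolthausen (2014). The constants $c,C,c_2,C_2$ below do not depend on $K$.

*Step 1: conditioning.* After a rotation, $\mathcal D$ is supported on the first $k$ coordinates. Write $G=(G^{(1)},G^{(2)})$ accordingly. Multiplying $(G_i,\epsilon_i)$ by the sign of $\epsilon_i$ preserves feasibility and leaves $G$ standard Gaussian and independent of the errors. We may thus take $\epsilon_i>0$.

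Let $\Pi=I_n-n^{-1}\mathbf 1\mathbf 1^T$. The row $\mathbf 1^TG^{(2)}$ is independent of $\Pi G^{(2)}$. Rotate the columns of $G^{(2)}$ so that this row points along the first axis. This does not affect feasibility on $\mathcal D$, and it gives the representation
$$
G^{(2)}=(z+\theta\mathbf 1,\ \Pi\tilde G),\qquad\theta=n^{-1/2}\chi-\bar z .
$$
Here $z$ and $\tilde G$ are standard Gaussian, $\chi$ has the chi distribution with $p-k$ degrees of freedom, and $z,\tilde G,\chi,G^{(1)},\epsilon$ are independent. In particular,
$$
n\theta^2=n/2+t+o_p(t),\qquad\theta=2^{-1/2}+O_p(b^2).
$$

*Step 2: choice of $\delta$.* Let $J(\delta)=\{i:G_i^T\delta>\epsilon_i\}$. By A.3, uniformly over vectors of norm at most $b$,
$$
P\{i\in J(\delta)\triangle J(\delta')\}=f(0)E|G_i^T(\delta-\delta')|+o(b).
$$
Since $\log|\mathcal D|=o(nb)$, Chernoff's bound shows that wpa1 $|J(\delta)|\le Cnb$ and $|J(\delta)\triangle J(\delta')|\ge cnb$ for all distinct $\delta,\delta'\in\mathcal D$.

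Let $h\sim N(0,I_n)$ be independent of everything else, and put
$$
\gamma=(\pi-1)^{-1/2},\qquad\xi=h-\gamma z,\qquad q(z_i)=-E(\xi_i|\xi_i|\mid z_i).
$$
The function $q$ is odd, is not identically zero, and has quadratic growth.

We use Sudakov's minoration for random signs (Talagrand, 2014, Chapter 5). If $N$ vectors have entries in $[-1,1]$ and mutual distances at least $\ell$, the expected maximum of their inner products with a vector of independent random signs is at least $c\min\{\ell(\log N)^{1/2},\ell^2\}$. Apply this to the indicators of the sets $J(\delta)$, conditionally on $(\epsilon,G^{(1)})$. The signs of the $q(z_i)$ are independent of their absolute values, so Jensen's inequality gives
$$
E_z\max_{\delta\in\mathcal D}\sum_{i\in J(\delta)}q(z_i)\ge c\,(nbKm)^{1/2}=cK^{1/2}t .
$$
By the Efron–Stein inequality, the maximum has conditional variance $O(n)=o(t^2)$. Let $\hat\delta$ be a maximizer and $J=J(\hat\delta)$. Then wpa1 $\sum_{i\in J}q(z_i)\ge c_2K^{1/2}t$.

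*Step 3: a test vector.* Put $A=(G^{(1)},z+\theta\mathbf 1)$ and
$$
\mathcal K=\{v:\ A^Tv=0,\ v_i\le0\text{ for }i\in J,\ v_i\ge0\text{ for }i\notin J\}.
$$
This cone is independent of $(h,\tilde G)$. The vector with entries $v_i^0=(\xi_i)_+-|\xi_i|I(i\in J)$ satisfies the sign constraints. Since $J$ is independent of $h$, wpa1
$$
\|v^0\|^2=\|\xi_+\|^2-\sum_{i\in J}\xi_i|\xi_i|\ge(1+\gamma^2)n/2+c_2K^{1/2}t+o_p(t).\tag{A.6}
$$

We now correct $v^0$ to satisfy the linear constraints. Let $A_0$ be $A$ with $\theta$ replaced by $2^{-1/2}$, so that $\|A-A_0\|=O_p(b^2n^{1/2})$. The choice of $\gamma$ ensures that
$$
E\{(z_i+2^{-1/2})(\xi_i)_+\}=-\gamma/2+\{(1+\gamma^2)/(4\pi)\}^{1/2}=0 .
$$
Hence $E(A_0^T\xi_+)=0$. Fix a unit $\vartheta\in\mathcal R^{k+1}$, and use a fixed $\delta\in\mathcal D$ in place of $\hat\delta$. Then $\vartheta^TA_0^Tv^0$ is a sum of $n$ iid terms with bounded subexponential norm. Their mean is $O(b)$, because $P\{i\in J(\delta)\mid G^{(1)},z,h\}\le C|G_i^T\delta|$. Bernstein's inequality, over $\mathcal D$ and a $1/2$-net of the sphere, bounds the deviations by $O_p[\{n(k+Km)\}^{1/2}]=o_p(nb)$. Thus wpa1
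$$
\|A^Tv^0\|\le Cnb.\tag{A.7}
$$

Let $S=\{i\notin J:\xi_i\ge1\}$. For unit $\vartheta$, the variable $(A_0\vartheta)_i$ is normal with variance one, so $E\{|(A_0\vartheta)_i|I(\xi_i\ge1)\}\ge c$. By symmetrization and contraction, the sum of these $n$ terms is within $O_p[\{n(k+1)\}^{1/2}]$ of its mean, uniformly in $\vartheta$. Removing the indices in $J$ changes the sum by at most $|J|^{1/2}\|A_0\|=o_p(n)$. Replacing $A_0$ by $A$ also changes it by $o_p(n)$. Hence wpa1
$$
\sum_{i\in S}|(A\vartheta)_i|\ge cn\|\vartheta\|\quad\text{for all }\vartheta .
$$
The left side is the support function of $\{A^Ty:\ y\text{ supported on }S,\ \|y\|_\infty\le1\}$. That convex set therefore contains the ball of radius $cn$.

By (A.7), there is a vector $v^1$ supported on $S$ with $\|v^1\|_\infty\le C_2b$ and $A^T(v^0+v^1)=0$. As $v^0_i\ge1$ on $S$, we have $v=v^0+v^1\in\mathcal K$. Applying the same correction to the vector with entries $v_i^0+b\{1-2I(i\in J)\}$ shows that wpa1 $\mathcal K$ also contains a vector $v^*$ with no zero entry.

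*Step 4: the remaining constraints.* We have $z^Tv=-n\theta\bar v$, and $v^0=\xi$ on $S$. Consequently
$$
\begin{aligned}
2h^T\Pi v-\|\Pi v\|^2&=2\xi^Tv-\|v\|^2+n\bar v^2-2n\bar v(\gamma\theta+\bar h)\\
&\ge\|v^0\|^2-\|v^1\|^2-n(\gamma\theta+\bar h)^2\\
&\ge n/2+\{c_2K^{1/2}-C_2^2-\gamma^2+o_p(1)\}t,
\end{aligned}
$$
where the last line uses (A.6). Choose $K$ so that this is wpa1 at least $p+t$. Then $h^T\Pi v/\|\Pi v\|\ge(p+t)^{1/2}$.

Let $U$ be the set of unit vectors in the polyhedral cone $\Pi\mathcal K$. Conditionally on $\mathcal K$, apply Lemma 1 to $\min_{\|u\|=1}\max_{y\in U}u^T\tilde G^Ty$. Its auxiliary value is at least $(p+t)^{1/2}-p^{1/2}-O_p(1)$, which diverges. So wpa1 the convex cone $\tilde G^T\Pi\mathcal K$ lies in no closed half-space, and it is therefore the whole space.

Choose $v'\in\mathcal K$ with $\tilde G^T\Pi(v'+v^*)=0$. Then $G^T(v'+v^*)=0$, and the weights $w_i\propto(v_i'+v_i^*)/(\epsilon_i-G_i^T\hat\delta)$ are all positive. Hence $\hat\delta$ is feasible. ∎

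### Proof of Theorems 3 and 4

Suppose that $d+s\log(n/t)\le Km$. The vectors $\delta$ corresponding to $\|\beta_2\|_0\le s$ lie in at most $\binom ps$ subspaces of dimension $d+s$. Since $n/m=(n/t)^{3/2}$, we have $\log\binom ps\le2Km$ for large $n$. Apply Lemma 4 with $H=2Km$, and write $\|x\|=\alpha b$. Wpa1, every feasible point in this family satisfies
$$
1+\alpha^2\le C_0(2K\alpha)^{1/2}.
$$
This confines $\alpha$ to a compact subset of $(0,\infty)$. As $b\to0$, we then have $\|\delta\|\sim\|x\|$, and A.2 gives Theorem 4. If $2KC_0^2<1$, the inequality has no solution. This gives the lower bound in Part 1 of Theorem 3, with $c=K/2$.

For Part 2, take $K$ from Lemma 5 with $a=1/2$, and let $k=\lceil2Km\rceil=o(t)$. If $d\ge k$, the vectors $\delta$ of the true model contain a subspace of dimension $k$. By comparison of volumes, its ball of radius $b$ contains $2^k\ge\lceil e^{Km}\rceil$ points at mutual distances at least $b/2$. Wpa1 one of them is feasible.

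For the upper bound in Part 1, fix $k=\lfloor tb^{1/2}\rfloor$ of the zero coefficients and let $s=\lfloor Cm/\log(n/t)\rfloor$. For large $n$, $\log(k/s)\ge\frac14\log(n/t)$. For $k\ge4s$, a set of size $k$ has at least $\exp\{c's\log(k/s)\}$ subsets of size $s$ with mutual symmetric differences at least $s/2$, where $c'>0$ is absolute (Massart, 2007, Lemma 4.10). For each such subset $S$, with indicator vector $\mathbf 1_S$, take
$$
\delta=b\{s\lambda_{\max}(\Sigma)\}^{-1/2}\Sigma^{1/2}\mathbf 1_S .
$$
These vectors lie in a subspace of dimension $k=o(t)$ and have norms at most $b$. Their mutual distances are at least $ab$, where $a$ depends only on the bounds in A.2. For large $C$ there are enough of them to apply Lemma 5. Hence wpa1 $F\le s$. ∎
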